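# Zero divergence everywhere: how far the guarantees of UNSURE can be made pointwise

Claude

*Autonomous unpublished manuscript*

## Abstract

UNSURE learns to remove Gaussian noise of unknown level $\sigma$ by requiring the divergence of the denoiser to vanish on average. If the divergence vanishes everywhere, the self-supervised loss is unbiased, up to a constant, for each signal and each noise level. We study how much accuracy survives this stronger constraint, in the limit of infinite data.

For distributions on $M$ points of $\mathbb R^n$, $n\ge2$, UNSURE has error per pixel at most $\sigma^2(M^{2/n}-1)$. We prove that the worst-case error of the best divergence-free denoiser is $\sigma^2(\kappa M^{2/(n-1)}-1)$, where $\kappa$ lies between two positive absolute constants and tends to $1$ as $n\to\infty$. One dimension is lost because a signal set can enclose volume. The same obstruction rules out any bound in terms of the minimum mean squared error (MMSE) at the given noise level alone.

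The obstruction disappears on supports of doubling dimension at most $k$, where $1\le k\le cn$ and $c$ is a small absolute constant. There, a single divergence-free denoiser has error $O(\sigma^2k/n)$ at all noise levels. Its excess over the MMSE, averaged over any interval $[\sigma,2\sigma]$, is $O(\sigma^2(k^2/n^2+(\log n)/n))$, and the term $k^2/n^2$ is necessary.

## 1 Introduction

A denoiser can be trained by fitting the noisy images themselves, provided that something prevents it from copying its input. Blind-spot methods forbid each output pixel from depending on the corresponding input pixel. Tachella, Davies and Jacques (2025) showed that a single constraint suffices for Gaussian noise: zero expected divergence (ZED). Their method, UNSURE, is close to the MMSE estimator on low-dimensional signals.

The step from blind spots to ZED makes two relaxations. It constrains the trace of the Jacobian instead of each diagonal entry, and it constrains an average instead of every input. The second relaxation ties the guarantee to the training data, since a ZED denoiser generally stops being ZED when the signal distribution or the noise level changes. This paper asks whether that relaxation is needed.

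We make three contributions:

1. We find the worst-case error of divergence-free denoisers on $M$ signals in dimension $n\ge2$, with a constant that is sharp as $n,M\to\infty$. The exponent $2/n$ of UNSURE becomes $2/(n-1)$.
2. We construct finite signal sets on which UNSURE is arbitrarily accurate and every divergence-free denoiser is arbitrarily inaccurate.
3. For supports whose doubling dimension is at most a small fraction of $n$, we construct one divergence-free denoiser for all noise levels. On average over each octave of noise levels, it has the quadratic excess error of UNSURE, up to an additional $O(\sigma^2(\log n)/n)$.

### 1.1 Related Work

**Constraints on derivatives.** Blind-spot denoising is due to Krull et al. (2019) and Batson and Royer (2019); see Tachella and Davies (2026) for a survey. Orthogonal message passing uses denoisers with zero average divergence (Ma and Ping, 2017). The closest work after UNSURE is that of Herbreteau and Meunier (2026), who design networks with exactly zero divergence and find them competitive in experiments. The class we study, and its use in self-supervision, are therefore not new. Our contribution is to bound the best error it allows.

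**Blind denoising.** Kadkhodaie et al. (2026) analyze the unconstrained Bayes denoiser that is not given $\sigma$. Their bound on its excess error per pixel has order $\sigma^2(k^3/n^2+k^5/n^3)$, where $k$ is a log covering number and the noise range is bounded. This is $o(\sigma^2k/n)$ when $k\ll\sqrt n$. Our bound is $o(\sigma^2k/n)$ for $\log n\ll k\ll n$, although it uses doubling dimension and either averages or slightly shifts the noise level. Shen (2026) gives minimax rates for estimating the noise level itself.

**Aggregation.** Exponential weighting competes with a list of candidates of prior weights $\pi_j$, at a total cost of $4\sigma^2\log(1/\pi_j)$ when $\sigma$ is known (Leung and Barron, 2006). Giraud (2008) treats unknown $\sigma$. These estimators are not divergence-free.

**The divergence equation.** The duality between vector fields of prescribed divergence and $L^1$ gradient inequalities is classical (Strang, 1983; Durán et al., 2010). The inequalities we need are of Hardy type; see Psaradakis (2013), and Lehrbäck and Vähäkangas (2016) for the role of the dimension of the singular set. Denoising requires their constants to within a factor $1+o(1)$ in high dimension.

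## 2 UNSURE and Divergence-Free Denoisers

We observe $y=x+\sigma\epsilon\in\mathbb R^n$, where $\epsilon\sim\mathcal N(0,I)$ is independent of $x\sim p_x$. All signal distributions have finite second moments. Write
$$\mathrm{MSE}(f,\sigma)=\tfrac1n\mathbb E\|f(y)-x\|^2,$$
and let $\mathrm{MMSE}(\sigma)$ be its minimum over all $f$. Tachella et al. (2025, Propositions 1 and 2) show that the best ZED denoiser is $y+\hat\eta\nabla\log p_y(y)$, with $\hat\eta=n/\mathbb E\|\nabla\log p_y(y)\|^2$. Its error is
$$\mathrm{MSE}^{\rm ZED}(\sigma)=\hat\eta-\sigma^2=\frac{\mathrm{MMSE}(\sigma)}{1-\mathrm{MMSE}(\sigma)/\sigma^2}.\tag{1}$$

Stam's (1959) inequality states that $\hat\eta\le e^{2h/n}/(2\pi e)$, where $h$ is the differential entropy of $y$. If $p_x$ has at most $M$ atoms, then $h\le\log M+\frac n2\log(2\pi e\sigma^2)$. Hence
$$\mathrm{MSE}^{\rm ZED}(\sigma)\le\sigma^2(M^{2/n}-1).\tag{2}$$

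We compare (1) and (2) with what can be achieved in the class
$$\mathcal S_{\rm DF}=\{f\in L^1_{\rm loc}(\mathbb R^n;\mathbb R^n):\ \operatorname{div}f=0\text{ as a distribution}\}.$$
Let $\mathrm{MSE}^{\rm DF}(\sigma)$ be the infimum of the error over this class. Stein's (1981) identity now holds with no divergence term. For every $f\in\mathcal S_{\rm DF}$, every $x$ and every $\sigma$,
$$\mathbb E_\epsilon\|f(y)-x\|^2=\mathbb E_\epsilon\|f(y)-y\|^2-n\sigma^2.\tag{3}$$
Fitting noisy data over $\mathcal S_{\rm DF}$ is thus equivalent to supervised learning over $\mathcal S_{\rm DF}$, even when the noise level varies between images. We always have $\mathrm{MSE}^{\rm DF}\ge\mathrm{MSE}^{\rm ZED}$. Appendix A.1 checks these two facts.

## 3 The Cost of Zero Divergence

We begin with a construction for an arbitrary list of signals.

**Theorem 1.** *Let $n\ge2$. Let $x_1,x_2,\ldots$ be finitely or countably many points of $\mathbb R^n$, with weights $\pi_j>0$ such that $\sum_j\pi_j\le1$. Put $\lambda_j=\frac n{n-1}\pi_j^{-1/(n-1)}$. There is an $f\in\mathcal S_{\rm DF}$ such that*
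$$\|f(y)-y\|\le\inf_j\lambda_j\|y-x_j\|\quad\text{for almost every }y.$$
*Consequently, for every $x\in\mathbb R^n$, every $\sigma>0$ and every $j$,*
$$\tfrac1n\mathbb E_\epsilon\|f(y)-x\|^2\le\lambda_j^2\Big(\sigma^2+\tfrac1n\|x-x_j\|^2\Big)-\sigma^2.\tag{4}$$

The exponent in this result cannot be improved. Let $W(n,M)$ be the supremum of $\mathrm{MSE}^{\rm DF}(\sigma)/\sigma^2$ over distributions with at most $M$ atoms. By scaling, it does not depend on $\sigma$.

**Theorem 2.** *There are constants $\kappa_n>0$, with $\kappa_n\to1$, such that for all $n\ge2$ and $M\ge1$,*
$$\kappa_nM^{2/(n-1)}-1\ \le\ W(n,M)\ \le\ \Big(\frac n{n-1}\Big)^2M^{2/(n-1)}-1.$$
*Moreover, $W(n,M)=(1+o(1))(M^{2/(n-1)}-1)$ as $\min(n,M)\to\infty$.*

Upper bounds are proved in Appendix A and lower bounds in Appendix B. Three consequences follow.

1. For fixed $n$ and large $M$, no divergence-free denoiser can match (2) in the worst case, even up to a constant factor. This holds even when $p_x$ and $\sigma$ are known.
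2. When $1\ll\log M\ll n$, Theorem 1 with equal weights gives error $(2+o(1))\sigma^2(\log M)/n$ at every $x_j$ and every $\sigma$. The constant $2$ is optimal in the worst case even among unconstrained denoisers that know $\sigma$ (Appendix B.2).
3. The bound (4) also covers signals outside the list, through their distance to it.

The lower bound comes from a flux constraint. The residual $y-f(y)$ has divergence $n$, so its flux through a sphere is $n$ times the enclosed volume. If the noisy data cover a large sphere, the residual must be large where the data lie.

**Proposition 3.** *Let $n\ge2$.*

*(i) If $p_x$ is rotation invariant, the zero map is an optimal divergence-free denoiser at every noise level.*

*(ii) For all $\sigma,\delta>0$, there is a finite set on which every distribution has $\mathrm{MSE}^{\rm ZED}(\sigma)\le\delta\sigma^2$, while the uniform distribution has $\mathrm{MSE}^{\rm DF}(\sigma)\ge\sigma^2/\delta$.*

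*(iii) If the support of $p_x$ is compact and has zero $(n-1)$-dimensional Hausdorff measure, then $\mathrm{MSE}^{\rm DF}(\sigma)\to0$ as $\sigma\to0$.*

Part (ii) shows that (1) has no pointwise counterpart. Parts (i) and (iii) place the threshold for consistency at dimension $n-1$. For the uniform distribution on a sphere, the divergence-free error does not decrease at all as $\sigma\to0$. Radial projection has error $(1-1/n+o(1))\sigma^2$ there, so by (1) UNSURE has error at most $(n-1+o(1))\sigma^2$.

The sets in part (ii) look zero-dimensional at the scale of the noise and $(n-1)$-dimensional from far away. Low dimension at all scales excludes them. A set $X$ has *doubling dimension at most $k$* if, for every $x\in X$ and $r>0$, the set $X\cap B(x,2r)$ is covered by at most $2^k$ balls of radius $r$ centered in $X$.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Suppose that the support of $p_x$ has doubling dimension at most $k$, where $1\le k\le cn$. Then a single $f\in\mathcal S_{\rm DF}$ satisfies, for all $\sigma>0$ and $0<\delta\le1$,*
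$$\mathrm{MSE}(f,\sigma)\le C\sigma^2\frac kn,\tag{5}$$
$$\frac1\sigma\int_\sigma^{2\sigma}\big[\mathrm{MSE}(f,s)-\mathrm{MMSE}(s)\big]ds\le C\sigma^2\Big(\frac{k^2}{n^2}+\frac{\log n}n\Big),\tag{6}$$
$$\mathrm{MSE}(f,\sigma)\le\mathrm{MMSE}((1+\delta)\sigma)+C\sigma^2\Big(\frac{k^2}{n^2}+\frac{\delta k}n+\frac{\log n}{\delta n}\Big).\tag{7}$$

The support need not be smooth or bounded. To see that the term $k^2/n^2$ in (6) is necessary, let $k\ge3$ and take a Gaussian on a subspace of dimension $j=\lfloor k/3\rfloor$. Its support has doubling dimension at most $j\log_25\le k$, and $\mathrm{MMSE}(\sigma)/\sigma^2\to j/n$ as $\sigma\to0$. By (1), even the best ZED denoiser has excess at least $(1-o(1))\sigma^2j^2/n^2$. Thus (6) has the optimal order whenever $\sqrt{n\log n}\le k\le cn$.

### 3.1 From Blind Spots to UNSURE

Partition the pixels into blocks $B$ of size $b$. To allow a different unknown noise level in each block, one can require $\sum_{i\in B}\partial f_i/\partial y_i=0$ for every $B$. For $b=1$ this is the blind-spot constraint. Imposing it only in expectation gives the block-diagonal case of the general UNSURE estimator (Tachella et al., 2025, Theorem 3).

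**Corollary 5.** *Suppose that each block of $x$ takes at most $M\ge2$ values, and evaluate the error at a common noise level $\sigma$. Under the pointwise block constraints, the worst-case optimal error is $\sigma^2W(b,M)$, where $W(1,M)=\infty$. Under the constraints in expectation, it is at most $\sigma^2(M^{2/b}-1)$.*

As $M\to\infty$, the errors divided by $\sigma^2$ are:

| Block size | $1$ | $2$ | $4$ | $b\ge2$ |
|---|---|---|---|---|
| In expectation | $O(M^2)$ | $O(M)$ | $O(M^{1/2})$ | $O(M^{2/b})$ |
| Pointwise | $\infty$ | $\Theta(M^2)$ | $\Theta(M^{2/3})$ | $\Theta(M^{2/(b-1)})$ |

The unbounded error of blind-spot denoising is the case $b=1$ of the same obstruction: two points on a line already enclose an interval.

## 4 Method

By (3), it is enough to control the length of the residual. The following standard duality reduces this task to an inequality.

**Lemma 6.** *Let $w\ge0$ be measurable and locally bounded. Suppose that*
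$$n\Big|\int u\Big|\le\int w\|\nabla u\|\qquad\text{for all }u\in C_c^\infty(\mathbb R^n).\tag{8}$$
*Then some $f\in\mathcal S_{\rm DF}$ satisfies $\|f(y)-y\|\le w(y)$ almost everywhere.*

**Zero divergence via isoperimetry.** For Theorem 1, we take $w=\inf_j\lambda_j\|y-x_j\|$. Its sublevel sets are unions of balls of small total surface area. By the isoperimetric inequality, much of the boundary of any large region must lie outside them.

**Zero divergence via a score.** For Theorem 4, we use
$$U(y)=\int\|y-x'\|^{6-n}\,dp_x(x').$$
This is proportional to the mixture of the noisy densities over all noise levels, with weight $\sigma^5d\sigma$. Such mixtures also underlie the blind denoisers of Kadkhodaie et al. (2026), and superharmonic potentials go back to Stein (1981).

We insert the score $\nabla\log U$ into the image-wise version of UNSURE, which replaces the expected squared score by its value at $y$. After regularizing the denominator, we obtain a denoiser whose divergence is nonpositive everywhere off the support. This gives (8), and Lemma 6 supplies a denoiser with zero divergence and the same residual bound.

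## 5 Limitations

Our results concern population losses and prove existence. They give no network architecture or sample complexity bound. The denoisers have at most linear growth but need not be smooth. Mollifying them preserves zero divergence and changes the error at any fixed noise level by arbitrarily little.

The finite examples separating the two classes have high signal-to-noise ratio. The exponents $2/n$ and $2/(n-1)$ differ appreciably only for small blocks or very large $M$. We do not know whether the logarithm in (6) is necessary, or whether (6) holds without averaging.

## 6 Conclusion

Requiring zero divergence everywhere costs one dimension in the worst-case exponent, and it breaks UNSURE's bound in terms of the MMSE. On signal sets that are low-dimensional at every scale, the cost is small, and one divergence-free denoiser serves all noise levels.

## A Proofs

We write $|E|$ for volume, $\mathcal H$ for $(n-1)$-dimensional Hausdorff measure, and $\varphi$ for the standard Gaussian density. The volume of the unit ball is $\omega_n\le(2\pi e/n)^{n/2}$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

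### A.1 Flux and duality

Let $f\in\mathcal S_{\rm DF}$. For $\chi\in C_c^\infty(0,\infty)$, the field $\chi(\|y-x\|)(y-x)$ is the gradient of a test function, so it is orthogonal to $f$. Hence
$$\int_{\|y-x\|=t}f(y)\cdot(y-x)\,d\mathcal H=0\quad\text{for almost every }t>0.\tag{9}$$
If $\mathbb E_\epsilon\|f(y)\|^2<\infty$, polar integration gives $\mathbb E_\epsilon[\epsilon\cdot f(y)]=0$, and (3) follows by expanding the square. Otherwise both sides of (3) are infinite.

If $f$ has finite error, then $\mathbb E[\epsilon\mid y]=-\sigma\nabla\log p_y$ gives $n=\mathbb E[(f(y)-y)\cdot\nabla\log p_y]$. Cauchy–Schwarz yields $\mathbb E\|f(y)-y\|^2\ge n\hat\eta$. Thus $\mathrm{MSE}^{\rm DF}\ge\mathrm{MSE}^{\rm ZED}$.

**Proof of Lemma 6.** By (8), the map $w\nabla u\mapsto-n\int u$ is a well-defined linear functional of norm at most one on a subspace of $L^1(\mathbb R^n;\mathbb R^n)$. By Hahn–Banach, it is represented by a field $\xi$ with $\|\xi\|\le1$ almost everywhere. This says that $\operatorname{div}(w\xi)=n$. Take $f(y)=y-w(y)\xi(y)$. ∎

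### A.2 Proof of Theorem 1

We use the coarea formula and the isoperimetric inequality (Federer, 1969). The latter states that a bounded open set of volume at least $\omega_nR^n$ has boundary measure at least $n\omega_nR^{n-1}$.

First suppose that the list is finite, and let $g(y)=\min_j\pi_j^{-1/(n-1)}\|y-x_j\|$. The set $V_t=\{g<t\}$ is a union of open balls of radii $t\pi_j^{1/(n-1)}$. Therefore $\mathcal H(\partial V_t)\le n\omega_nt^{n-1}$.

Let $E$ be bounded and open, with $|E|=\omega_nR^n$. Since $\partial(E\cup V_t)\subset(\partial E\setminus V_t)\cup\partial V_t$, the isoperimetric inequality for $E\cup V_t$ gives
$$\mathcal H(\partial E\cap\{g\ge t\})\ge n\omega_n(R^{n-1}-t^{n-1}).$$
Integrating over $0<t<R$ gives $\int_{\partial E}g\,d\mathcal H\ge(n-1)|E|$. Apply this to the sets $\{|u|>s\}$. By the coarea formula,
$$\int g\|\nabla u\|\ge\int_0^\infty\int_{\partial\{|u|>s\}}g\,d\mathcal H\,ds\ge(n-1)\int|u|.$$

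For a countable list, the same inequality follows from finite sublists by dominated convergence. Lemma 6 with $w=\frac n{n-1}g$ gives $f$, and (3) gives (4). ∎

Equal weights give the upper bound in Theorem 2.

### A.3 Proof of Theorem 4

Since $1\le k\le cn$, choosing $c$ small makes $n$ as large as needed. Let $X$ be the support of $p_x$. For $x\in X$ and $r\le R$, the set $X\cap B(x,R)$ is covered by at most $(2R/r)^k$ balls of radius $r$. In particular, $|X|=0$.

**Step 1: the denoiser.** Put $\alpha=n-6$. For $\tau\ge0$, write $z=y-x'$ and $r=(\|z\|^2+\tau^2)^{1/2}$, and let $U_a(y)=\int r^{-a}dp_x(x')$. Brackets $\langle\cdot\rangle$ denote averages over $x'$ under the probability measure $r^{-\alpha}dp_x/U_\alpha$. Define
$$v=-\nabla\log U_\alpha=\alpha\langle z/r^2\rangle,\qquad A=\alpha\langle r^{-2}\rangle,$$
$$\rho=\langle r^{\alpha/2}\rangle^{2/\alpha}=(U_{\alpha/2}/U_\alpha)^{2/\alpha},\qquad\beta=\alpha/\rho^2,\qquad D=\|v\|^2+\beta.$$
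Jensen's inequality gives $\beta\le A$ and $\|v\|^2\le\alpha A$.

For $\tau>0$, all these functions are smooth. Differentiation gives
$$\nabla v=AI-\alpha(\alpha+2)\langle zz^\top/r^4\rangle+vv^\top.$$
Since $vv^\top\preceq\alpha^2\langle zz^\top/r^4\rangle$ and $\|z\|\le r$, we obtain
$$\nabla v\preceq AI,\qquad\operatorname{div}v\ge4A+\|v\|^2.\tag{10}$$
The second relation is an equality when $\tau=0$ and $y\notin X$.

The variables $r^{\alpha/2}$ and $r^{-1}$ are negatively correlated, so
$$\|\nabla\log\rho\|\le\frac{\langle r^{\alpha/2-1}\rangle}{\langle r^{\alpha/2}\rangle}+2\langle r^{-1}\rangle\le3\langle r^{-1}\rangle\le3\sqrt{A/\alpha}.$$
Using $D\ge2\|v\|\sqrt\beta$ and $\alpha\ge9$, we get $|v\cdot\nabla\beta|/D\le\sqrt\beta\,\|\nabla\log\rho\|\le A$. It follows that
$$D\operatorname{div}\frac vD=\operatorname{div}v-\frac{2v^\top(\nabla v)v+v\cdot\nabla\beta}{D}\ge4A+\|v\|^2-2A-A\ge D.$$
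Thus $\operatorname{div}(v/D)\ge1$, while $\|v/D\|\le D^{-1/2}$. Integration by parts against $|u|$ proves (8) for $w=nD^{-1/2}$.

We also have $D^{-1/2}\le\rho\le U_\alpha^{-1/\alpha}\le(\int r^2dp_x)^{1/2}$. Dominated convergence therefore gives (8) at $\tau=0$, with $w$ set to zero on $X$. From now on $\tau=0$. Lemma 6 and (3) provide one $f\in\mathcal S_{\rm DF}$ such that, for every $\sigma$,
$$n\,\mathrm{MSE}(f,\sigma)\le\mathbb E[n^2/D(y)]-n\sigma^2.\tag{11}$$
The weight $w$ is equivariant under dilations, and doubling dimension is invariant. It therefore suffices to bound the right side of (11) near $\sigma=1$.

**Step 2: tail bounds.** Let $y=x+\epsilon$, $t=\|x'-x\|$ and $\mu=p_x(B(x,\sqrt k))$. Define
$$\Lambda=\sup_{x'\in X}\big(|\epsilon\cdot(x'-x)|-t^2/4\big),\qquad\Gamma=1+\frac1\mu\int(1+t/\sqrt k)^{-2k}dp_x(x'),$$
and let $K=k+\Lambda+\log\Gamma$.

Given $x$, let $Z_R=\sup_{t\le R}|\epsilon\cdot(x'-x)|$. Dudley's entropy bound and Gaussian concentration (see Vershynin, 2018) give
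$$\mathbb EZ_R\le C\int_0^R\sqrt{k\log(2R/s)}\,ds\le CR\sqrt k,\qquad\mathbb P(Z_R>\mathbb EZ_R+Rs)\le e^{-s^2/2}.$$
If $\Lambda>\lambda$, then $Z_{2^j\sqrt\lambda}>4^j\lambda/16$ for some $j\ge0$. A union bound gives $\mathbb P(\Lambda>\lambda)\le Ce^{-\lambda/C}$ for $\lambda\ge Ck$.

Next, Fubini's theorem gives
$$\mathbb E\frac{p_x(B(x,2^j\sqrt k))}{\mu}=\int\!\!\int_{B(x',2^j\sqrt k)}\frac{dp_x(x)}{p_x(B(x,\sqrt k))}\,dp_x(x')\le2^{k(j+1)}.$$
Indeed, the support within the inner domain is covered by at most $2^{k(j+1)}$ balls of radius $\sqrt k/2$, and each contributes at most one. Summing over dyadic shells yields $\mathbb E\Gamma\le2+8^k$. Consequently,
$$\mathbb P(K>Ck+\lambda)\le Ce^{-\lambda/C}\quad(\lambda\ge0),\qquad\mathbb EK^2\le Ck^2.\tag{12}$$

We also need two crude bounds. With $d=\operatorname{dist}(y,X)$,
$$\mathbb E\rho^4\le n^C,\qquad\mathbb Ed^{-8}\le C.\tag{13}$$
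For the first, let $a=\|\epsilon\|+\sqrt k$. Then $U_\alpha\ge\mu a^{-\alpha}$, and $r>a$ implies $1+t/\sqrt k\le2r$. Splitting the average at $r=a$ and using $4k\le\alpha$ gives
$$\rho^{\alpha/2}\le a^{\alpha/2}+\frac{a^{\alpha/2+2k}}\mu\int_{r>a}r^{-2k}dp_x\le a^{\alpha/2}(2a)^{2k}\Gamma.$$
Hence $\rho\le2a^2\Gamma^{2/\alpha}$. The bound follows from the independence of $a$ and $\Gamma$, and Jensen's inequality.

For the second, suppose that $d\le s\le1$ and that a nearest point has $j\le t<j+1$. Then $\|\epsilon\|\ge j-1$, and $y$ lies in one of at most $(2(j+1)/s)^k$ balls of radius $2s$ determined by $x$. Therefore
$$\mathbb P(d\le s)\le\frac{\omega_n(2s)^n}{(2\pi)^{n/2}}\sum_{j\ge0}\Big(\frac{2(j+1)}s\Big)^ke^{-(j-1)_+^2/2}\le\Big(\frac{4e}n\Big)^{n/2}(Ck)^{k/2}s^{n-k}\le s^{n/2}.$$
This proves (13).

**Step 3: concentration of the weight.** We show that
$$P:=\mathbb E[\epsilon\cdot v]=n+O(k),\qquad\mathbb E[\|\epsilon\|^2A]=n+O(k),$$
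$$\mathbb EA=O(1),\qquad\mathbb E\frac{(D-n)^2}D=O\Big(1+\frac{k^2}n\Big).\tag{14}$$

Consider the event $\mathcal G=\{K\le c_1n,\ n/2\le\|\epsilon\|^2\le2n\}$, where $c_1\le1/8$ is chosen below. By the definition of $\Lambda$,
$$\|\epsilon\|^2-2\Lambda+t^2/2\le r^2\le\|\epsilon\|^2+2\Lambda+3t^2/2.\tag{15}$$
On $\mathcal G$, we have $n/4\le\|\epsilon\|^2-2\Lambda\le2n$. Bounding $U_\alpha$ below by its integral over $t\le\sqrt k$ gives
$$r^{-\alpha}/U_\alpha\le\mu^{-1}e^{CK}\big(1+t^2/(4n)\big)^{-\alpha/2}.$$
For $s\ge0$, the expression $(1+s/m)^m$ increases with $m$. Since $k\le n/8$,
$$(1+t/\sqrt k)^{2k}\le64^k\big(1+t^2/(32k)\big)^k\le64^k\big(1+t^2/(4n)\big)^{n/8}.$$
As $\alpha/2\ge3n/8$, these two bounds imply
$$\big\langle(1+t^2/(4n))^{n/4}\big\rangle\le e^{CK}64^k\Gamma\le e^{C'K}.$$
Jensen's inequality and $K\le n$ now give $\langle t^2\rangle\le CK$.

By (15), $\big\langle\big|\|\epsilon\|^2/r^2-1\big|\big\rangle\le CK/n$. We also have $|\epsilon\cdot z-\|\epsilon\|^2|\le\Lambda+t^2/4$. Thus, on $\mathcal G$,
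$$\|\epsilon\|^2A=n+O(K),\qquad\epsilon\cdot v=n+O(K).$$
The inequalities $(\epsilon\cdot v)^2/\|\epsilon\|^2\le D\le(\alpha+1)A$ give $\|\epsilon\|^2D=n^2+O(nK)$. None of these constants depends on $c_1$. We can therefore fix $c_1$ so that, on $\mathcal G$,
$$D\ge n/4,\qquad|D-n|\le C\big(K+\big|\|\epsilon\|^2-n\big|\big).$$

For $c$ small enough, (12) gives $\mathbb P(\mathcal G^c)\le Ce^{-n/C}$. We always have
$$A\le n/d^2,\qquad\|v\|\le n/d,\qquad(D-n)^2/D\le n^2(d^{-2}+\rho^2).$$
By (13) and Cauchy–Schwarz, $\mathcal G^c$ contributes $O(1)$ to each expectation in (14). Together with (12) and $\operatorname{Var}\|\epsilon\|^2=2n$, this proves (14).

Gaussian integration by parts and (10) give $P=\mathbb E[4A+\|v\|^2]$. To justify this, apply the identity at $\tau>0$ and let $\tau\to0$, using the bounds $\|v\|\le n/d$ and $|\operatorname{div}v|\le Cn^2/d^2$. Thus $\mathbb ED\ge P-C$. Since $n^2/D-n=n-D+(D-n)^2/D$, equation (11) gives
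$$n\,\mathrm{MSE}(f,1)\le n-P+C(1+k^2/n).$$

Let $\ell(s)=-\mathbb E\log U_\alpha(x+s\epsilon)$, which is finite by (13) and the moment assumption. Let $P(s)=\mathbb E[s\epsilon\cdot v(x+s\epsilon)]$. The same limiting argument gives $\ell(s)-\ell(1)=\int_1^sP(q)\,dq/q$. Rescaling the last display gives
$$n\,\mathrm{MSE}(f,s)/s^2\le n-P(s)+C(1+k^2/n),\qquad P(s)=n+O(k).\tag{16}$$
This proves (5).

**Step 4: comparison with the MMSE.** Let $p_s$ be the density of $x+s\epsilon$, and $h(s)$ its differential entropy. The I-MMSE identity (Guo et al., 2005) states that
$$s\,h'(s)=n-n\,\mathrm{MMSE}(s)/s^2.\tag{17}$$
We claim that
$$\ell(s)-\ell(1)\ge h(s)-h(1)-C\log n\qquad(1\le s\le2).\tag{18}$$

First, $\|z\|^\alpha\varphi(z)\le(2\pi)^{-n/2}(\alpha/e)^{\alpha/2}\le1/\omega_n$. Hence $U_\alpha\ge\omega_np_1$, and $\ell(1)\le h(1)-\log\omega_n$.

Second, let $\tilde U(y)=\int r^{-\alpha}(1+r)^{-7}dp_x(x')$. Its integral over $y$ is
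$$n\omega_n\int_0^\infty r^5(1+r)^{-7}dr=n\omega_n/6.$$
Jensen's inequality gives both $\tilde U\ge U_\alpha(1+\rho)^{-7}$ and $\mathbb E_{p_s}\log(\tilde U/p_s)\le\log(n\omega_n)$. By the rescaled form of (13),
$$\ell(s)\ge h(s)-\log(n\omega_n)-7\,\mathbb E_{p_s}\log(1+\rho)\ge h(s)-\log\omega_n-C\log n.$$
This proves (18).

Integrating (16) against $ds/s$ and using (17) and (18), we find
$$\int_1^2n\big[\mathrm{MSE}(f,s)-\mathrm{MMSE}(s)\big]\frac{ds}{s^3}\le C(\log n+k^2/n).$$
The integrand is nonnegative, so (6) follows.

For (7), put $s=1+\delta$. Jensen's inequality gives
$$\frac{U_\alpha(y+\delta\epsilon)}{U_\alpha(y)}\ge\Big\langle\frac{\|z+\delta\epsilon\|^2}{r^2}\Big\rangle^{-\alpha/2}=\Big(1+\frac{2\delta\,\epsilon\cdot v+\delta^2\|\epsilon\|^2A}{\alpha}\Big)^{-\alpha/2}.$$
Take logarithms, bound the logarithm of the last parenthesis by its tangent at $s^2$, and use (14). This yields
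$$\ell(s)-\ell(1)\le\alpha\log s+\delta(P-\alpha)/s^2+C\delta^2k.$$
The MMSE increases with the noise level, so (17) and (18) give
$$\ell(s)-\ell(1)\ge n\log s-\delta n\,\mathrm{MMSE}(s)-C\log n.$$
Hence $\alpha-P\le s^2n\,\mathrm{MMSE}(s)+C\delta k+C(\log n)/\delta$. By (5), $(s^2-1)n\,\mathrm{MMSE}(s)\le C\delta k$. Substituting into (16) at noise level one proves (7). ∎

## B Examples and Lower Bounds

Let $S_R$ be the sphere of radius $R$ centered at the origin. By (9), every $f\in\mathcal S_{\rm DF}$ satisfies
$$\frac1{\mathcal H(S_t)}\int_{S_t}\|y-f(y)\|\,d\mathcal H\ge t\quad\text{for almost every }t.\tag{19}$$

Let $X_{R,d}$ be a maximal $d$-separated subset of $S_R$. Every point of $S_R$ is within distance $d$ of it. The open balls of radius $d/2$ around its points are disjoint and lie in a shell of width at most $d$. Comparing volumes gives
$$\#X_{R,d}\le2n(1+2R/d)^{n-1}.\tag{20}$$

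### B.1 Proof of Proposition 3

(i) The density $p_y$ is radial. By (19) and Jensen's inequality on each sphere, $\mathbb E\|y-f(y)\|^2\ge\mathbb E\|y\|^2$. The zero map attains equality.

(ii) By scaling, take $\sigma=1$. The nearest-point estimator on $X_{R,d}$ is exact when $\|\epsilon\|<d/2$, and its error is always at most $2\|\epsilon\|$. Every distribution on this set therefore has
$$\mathrm{MMSE}(1)\le\tfrac4n\,\mathbb E\big[\|\epsilon\|^2\mathbf 1\{\|\epsilon\|\ge d/2\}\big].$$
By (1), we can fix $d$ so that $\mathrm{MSE}^{\rm ZED}(1)\le\delta$ for all $R$.

For the uniform distribution, $p_y\ge(2\pi)^{-n/2}e^{-(d+1)^2/2}/\#X_{R,d}$ on the shell $R\le\|y\|\le R+1$. For $R\ge d$, equations (19) and (20) give $\mathbb E\|y-f(y)\|^2\ge c_{n,d}R^2$, with $c_{n,d}>0$. Take $R$ large and apply (3).

(iii) Given $\tau>0$, cover the support by finitely many balls $B(x_j,r_j)$ with $\sum_jr_j^{n-1}\le\tau^{n-1}$. Apply Theorem 1 with $\pi_j=(r_j/\tau)^{n-1}$. For $x\in B(x_j,r_j)$, the error is at most $4\tau^2(\sigma^2/r_j^2+1/n)$. Let $\sigma\to0$ and then $\tau\to0$. ∎

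### B.2 Proof of Theorem 2

Take $\sigma=1$. We choose random points on a sphere so that their noisy density is bounded below by a nearly normalized radial function. This is the soft-covering idea of Han and Verdú (1993). We add a deterministic net so that flux cannot pass cheaply through rare holes.

Fix $0<\delta\le1/10$, and choose $\theta\in[0,1)$ with $\mathbb P(\|\epsilon\|^2<\theta n)\le\delta$. Put
$$a=\delta^{-1/2},\qquad L=B_\delta\,n^4e^{(1-\theta)n/2},$$
where $B_\delta$ is a large constant depending only on $\delta$. We prove that
$$(M/L)^{1/(n-1)}\le\sqrt{1+W(n,M)}\,\Big(\frac1{1-5\delta}+\frac{2a+1}{\sqrt n}\Big).\tag{21}$$
This is immediate if the left side is at most $1+a/\sqrt n$. Otherwise, choose $R>0$ so that, with $m=\sqrt{R^2+n}$,
$$M=L\big((m+a)/\sqrt n\big)^{n-1}.$$

**A radial function.** Let $\xi$ be uniform on $S_R$, and let $T=\|\xi+\epsilon\|$. The conditional law of $T$ does not depend on $\xi$, so the Gaussian Poincaré inequality gives $\operatorname{Var}T\le1$. Hence $m-1\le\mathbb ET\le m$. The shell $\Omega=\{y:|\|y\|-\mathbb ET|\le a\}$ contains $\xi+\epsilon$ with probability at least $1-\delta$, and
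$$|\Omega|\le2an\omega_n(m+a)^{n-1}.$$

Let $\varphi_0(z)=\varphi(z)\mathbf 1\{\|z\|^2\ge\theta n\}$, which is bounded by $H=(2\pi)^{-n/2}e^{-\theta n/2}$. Define
$$q(y)=\mathbb E\varphi_0(y-\xi),\qquad\Omega'=\{y\in\Omega:q(y)\ge\delta/|\Omega|\}.$$
Both are rotation invariant, and $1-3\delta\le\int_{\Omega'}q\le1$. The bounds on $|\Omega|$ and $\omega_n$ show that, on $\Omega'$,
$$\zeta(y):=\frac{Mq(y)}H\ge\frac{\delta B_\delta}{2a}\,n^3.\tag{22}$$

**The signal distribution.** Put $d=2n^{3/2}$. Cauchy–Schwarz gives $1+2R/d\le\sqrt{1+n^{-2}}\,m/\sqrt n$. By (20),
$$\#X_{R,d}\le4n(m/\sqrt n)^{n-1}\le M/2.$$
Spread mass $\delta$ uniformly on $X_{R,d}$. Spread mass $1-\delta$ uniformly on $\lfloor M/2\rfloor\ge M/3$ independent copies of $\xi$. Let $p$ be the resulting random noisy density.

Fix $y\in\Omega'$. Apply the multiplicative Chernoff bound to the variables $\varphi_0(y-\xi)/H\in[0,1]$. It gives $p(y)\ge(1-\delta)^2q(y)$, except with probability at most $e^{-\delta^2\zeta/6}$.

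In every case, $y$ is within $d+\sqrt n+a+1$ of the net. Thus $p(y)\ge(\delta H/M)e^{-C_\delta n^3}$, where $C_\delta$ does not depend on $B_\delta$. By (22), a sufficiently large $B_\delta$ ensures that
$$\mathbb E\frac{q(y)}{p(y)}\le(1-\delta)^{-2}+\frac\zeta\delta\,e^{C_\delta n^3-\delta^2\zeta/6}\le(1-\delta)^{-3}.$$
Some realization therefore satisfies $\int_{\Omega'}q^2/p\le(1-\delta)^{-3}$.

**The error.** For this realization and every $f\in\mathcal S_{\rm DF}$, equation (19) and Cauchy–Schwarz give
$$(1-3\delta)(m-a-1)_+\le\int_{\Omega'}q\,\|y-f(y)\|\le(1-\delta)^{-3/2}\big(\mathbb E_p\|y-f(y)\|^2\big)^{1/2}.$$
By (3), $\sqrt{n(1+W(n,M))}\ge(1-5\delta)(m-a-1)$. This proves (21).

Let $\kappa_n$ be the supremum, over admissible $(\delta,\theta)$, of
$$L^{-2/(n-1)}\Big(\frac1{1-5\delta}+\frac{2a+1}{\sqrt n}\Big)^{-2}.$$
The choice $\theta=0$ is always admissible, so $0<\kappa_n\le1$. For fixed $\delta$, the choice $\theta=1-\delta$ is admissible for large $n$. It gives $\liminf\kappa_n\ge e^{-\delta}(1-5\delta)^2$, and hence $\kappa_n\to1$.

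**The asymptotic formula.** Let $n,M\to\infty$. Passing to a subsequence, assume that $(\log M)/n$ converges in $[0,\infty]$. If the limit is positive, the two bounds already proved give the result.

If the limit is zero, both the upper bound and $M^{2/(n-1)}-1$ equal $(2+o(1))(\log M)/n$. For the lower bound, we use the classical sparse-spike construction (cf. Donoho et al., 1992). Choose integers $N\to\infty$ with $\log N=o(\log M)$ and $N\log M\le n$. Take $\lfloor\log M/\log N\rfloor$ disjoint groups of $N$ pixels. Independently in each group, place one spike of height $\lambda=\sqrt{(2-\delta)\log N}$ at a uniform location. This distribution has at most $M$ atoms.

If a spike is at location $1$, the posterior probability of that location is at most
$$\frac{e^{\lambda^2+\lambda\epsilon_1}}{\sum_{j=2}^Ne^{\lambda\epsilon_j}}\le\frac{e^{\lambda\epsilon_1}}{\#\{2\le j\le N:\epsilon_j>\lambda\}}.$$
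With probability tending to one, the numerator is $N^{o(1)}$ and the denominator is $N^{\delta/2-o(1)}$. Each group thus contributes at least $(1-o(1))\lambda^2$ to the Bayes error. Hence $\mathrm{MMSE}(1)\ge(2-\delta-o(1))(\log M)/n$. This bound applies to all denoisers, and letting $\delta\to0$ completes the proof. ∎

### B.3 Proof of Corollary 5

Denoising each block separately gives both upper bounds, by the definition of $W$ and by (2).

For the lower bound, take independent blocks with a common distribution on at most $M$ points. Suppose that $f$ satisfies the pointwise block constraints. Apply Fubini's theorem to a countable dense family of test functions. For almost every value of the other blocks, the map $y_B\mapsto f_B(y)$ is divergence-free on $\mathbb R^b$.

The other blocks are independent of $(x_B,y_B)$. Conditioning on them shows that the error in block $B$ is at least the divergence-free optimum for its distribution. Taking the supremum over that distribution gives $\sigma^2W(b,M)$.

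When $b=1$, divergence-free maps are constant. The uniform distribution on $\{-R,R\}$ then has optimal error $R^2$, so $W(1,M)=\infty$. ∎
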